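\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\m}{^{(l)}}
\newcommand{\mi}{^{(-i)}}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
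\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\uhat}{\widehat{\mathbf{U}}}
\newcommand{\xhat}{\widehat{\mathbf{X}}}
\newcommand{\yhat}{\widehat{\mathbf{Y}}}
\newcommand{\lhat}{\widehat{\Lambda}}
\newcommand{\ycal}{\widehat{\mathcal{Y}}}
\newcommand{\ucal}{\widehat{\mathcal{U}}}
\newcommand{\vcal}{\widehat{\mathcal{V}}}
\newcommand{\mcal}{\mathcal{M}}

\title{A Short Proof of the Misclustering Bound for Joint Spectral Clustering
in Multilayer Degree-Corrected Stochastic Blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks observed on a common vertex set may share their communities while differing in
vertex degrees and in the way the communities connect. Agterberg, Lubberts and Arroyo
proposed a two-stage spectral algorithm for such data and bounded its misclustering error in
the multilayer degree-corrected stochastic blockmodel by deriving an entrywise asymptotic
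expansion for each stage. This paper gives a short, self-contained proof of their theorem
that uses no expansion. We compare each layer's embedding with its own projection onto the
population eigenspace. After row normalization this projection is exactly constant on
communities, and the second stage reduces to elementary linear algebra. The only
concentration result we import is the matrix Bernstein inequality. The argument also gives a
stronger conclusion: under the same assumptions, with $n$ vertices and any number $L$ of
layers, every vertex is clustered correctly with probability at least $1-n^{-10L}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Spectral clustering estimates the communities of a network by grouping the rows of a matrix
of leading eigenvectors. In the \emph{degree-corrected stochastic blockmodel}
\citep{karrer}, the rows belonging to one community lie near a common ray, so they are
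usually normalized before they are grouped. In the \emph{multilayer} version of the model,
several networks have the same communities, but each has its own degree parameters and its
own connectivity matrix. The rays and the positions along them then change from one network
to the next.

For this setting \citet{ala} introduced the \emph{degree-corrected multiple adjacency
spectral embedding} (DC-MASE). Its first stage embeds and normalizes each network, and its
second stage takes the leading singular vectors of the concatenated embeddings. Their main
result, Theorem 3.1 of that paper, bounds the expected misclustering error by a term that is
exponentially small in the number of layers plus a remainder $O(n^{-10})$. The proof, which
occupies most of their Appendices A--E, aligns each stage with its population counterpart,
isolates the term that is linear in the noise, and bounds the residuals row by row.

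In this paper we prove the same theorem, for the same algorithm and with no additional
hypothesis, in about three pages. Three observations account for the saving:
\begin{itemize}
\item It is enough to prove perfect clustering with probability $1-O(n^{-10})$. The signal
strength assumed by \citet{ala} allows this without any cancellation between the errors of
different layers, so linear terms need not be identified.
\item Clustering does not require an embedding to be near the \emph{population} embedding.
Any well-conditioned matrix that is constant on communities will serve, even a random one,
and projecting the empirical embedding supplies such a matrix. There is then no orthogonal
alignment to construct, and no need to commute it with square roots or signs of eigenvalues.
\item The distance from a layer's embedding to the set of such matrices is a single bounded
random variable. These variables are independent, so a scalar Chernoff bound makes the
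failure probability exponentially small in the number of layers.
\end{itemize}

After discussing related work and fixing notation, we recall the model and the algorithm in
Section~\ref{s:model}. Section~\ref{s:main} states the results and outlines the argument,
and Section~\ref{s:disc} discusses its scope. Complete proofs are in
Appendices~\ref{a:ingredients}--\ref{a:second}.

\subsection{Related Work}

The closest work is \citet{ala}, from which we take the model, the algorithm, the
assumptions and the statement of Theorem~\ref{thm:main}; we know of no other proof of that
theorem. Their algorithm extends the embedding of \citet{arroyo}, and their route from an
entrywise expansion to an exponential rate follows \citet{jin}. More recently, \citet{park}
used concatenated normalized embeddings to build a different estimator for a
mixed-membership version of the model. For a single degree-corrected network, perfect
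clustering by spectral methods has been proved under various conditions by
\citet{lyzinski}, \citet{su} and \citet{liu}. The last of these uses local laws to bound the
row-wise distance from empirical eigenvectors to their projection onto the population
eigenspace, which is close to the quantity we work with.

On the technical side, the individual tools below are known. Lemma~\ref{lem:row} is an
instance of the leave-one-out method \citep{zhong,abbe,chen}, which \citet[Appendix C]{ala}
also apply, with the same auxiliary matrices and the identity \eqref{eq:identity}. We run it
in a degree-weighted row norm; degree-dependent row bounds appear earlier in \citet{jin} and
\citet{ke}. The factorization of the probability matrix and the inequality for normalized
rows are as in \citet{leirinaldo}. Our second stage is an elementary relative of the
deterministic $\ell_{2,\infty}$ bounds of \citet{cape} and \citet{pensky}, and it ends with
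a standard separation argument (compare \citealp{lyzinski}, and
\citealp[Lemma 5.1]{lihua}). Our contribution is the way the three observations above reduce
the theorem to these tools, each of which we prove in the form needed.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $e_i$ for a standard basis vector. For a matrix $\bM$ we
let $\sigma_k(\bM)$ be its $k$th largest singular value, $\|\bM\|$ and $\|\bM\|_F$ its
spectral and Frobenius norms, and $\|\bM\|_{2,\infty}=\max_i\|e_i\T\bM\|$. Vector norms are
Euclidean unless they carry a subscript. The leading eigenvalues of a symmetric matrix are
those of largest magnitude. If $\bM$ has $n$ rows, then
\[
\|\bM\|_{2,\infty}\le\|\bM\|\le\|\bM\|_F\le\sqrt n\,\|\bM\|_{2,\infty},
\qquad \|\bM\bN\|_{2,\infty}\le\|\bM\|_{2,\infty}\|\bN\|.
\]
We use two textbook facts \citep[Chapter 2]{chen}: Weyl's inequality
$|\sigma_k(\bM)-\sigma_k(\bN)|\le\|\bM-\bN\|$, and the identity
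$\|\Pi-\Pi'\|=\|(\bI-\Pi')\Pi\|$ for orthogonal projections of equal rank.

\section{The Multilayer Degree-Corrected SBM}\label{s:model}

Let $n\ge2$, and let $z:[n]\to[K]$ divide the vertices into nonempty communities
$\mathcal C(1),\dots,\mathcal C(K)$, whose smallest and largest sizes are $n_{\min}$ and
$n_{\max}$. The membership matrix $\bZ\in\{0,1\}^{n\times K}$ has $i$th row $e_{z(i)}\T$.

\begin{definition}[Multilayer Degree-Corrected Stochastic Blockmodel]
For each $l\in[L]$, let $\theta\m\in\mathbb R^n$ and the symmetric matrix
$\bB\m\in\mathbb R^{K\times K}$ have positive entries, put
$\Theta\m=\operatorname{diag}(\theta\m)$, and suppose that
\[
\bP\m=\Theta\m\bZ\bB\m\bZ\T\Theta\m\in[0,1]^{n\times n}.
\]
The observations are symmetric matrices $\bA^{(1)},\dots,\bA^{(L)}$ whose entries
$\bA\m_{ij}\sim\mathrm{Bernoulli}(\bP\m_{ij})$ are independent over $i\le j$ and $l\in[L]$.
\end{definition}

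\subsection{Degree-Corrected Multiple Adjacency Spectral Embedding}

When every $\bB\m$ has rank $K$, as it will here, the algorithm of \citet{ala} is the
following.
\begin{enumerate}
\item For each $l$, collect the $K$ leading eigenvalues of $\bA\m$ in a diagonal matrix
$\lhat\m$ and orthonormal eigenvectors in $\uhat\m$. Set $\xhat\m=\uhat\m|\lhat\m|^{1/2}$,
and obtain $\yhat\m$ by scaling each row of $\xhat\m$ to unit length.
\item Let $\ucal\in\mathbb R^{n\times K}$ hold the $K$ leading left singular vectors of
$\ycal=[\yhat^{(1)},\dots,\yhat^{(L)}]$.
\item Return the labels $\widehat z$ given by $(1+\eps)$ $K$-means on the rows of $\ucal$.
\end{enumerate}
Here $\eps\ge0$ is fixed. The last step finds $K$ centers whose $K$-means cost is at most
$1+\eps$ times the minimum, and labels each row by a nearest center. (The nearest-center
rule is also used by \citet{ala}, in Step 3 of the proof of their Theorem 3.1.) Eigenvectors
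are selected by a fixed measurable rule, and a zero row of $\xhat\m$ may be replaced by any
fixed vector of length at most one.

\section{Main Results}\label{s:main}

We work under the two assumptions of \citet{ala}. In the first we give the implicit
constants a common name.

\begin{assumption}[Regularity Conditions]\label{as:reg}
There is a constant $b\ge1$ such that $n_{\max}\le b\,n_{\min}$ and, for all $l\in[L]$ and
$r\in[K]$,
\[
b^{-1}\|\theta\m\|^2\le K\|\theta\m_{\mathcal C(r)}\|^2\le b\|\theta\m\|^2,\qquad
\bB\m_{rr}=1,\qquad \|\bB\m\|\le bK,\qquad \sigma_K(\bB\m)\ge\lambda\m_{\min},
\]
where $\lambda\m_{\min}\in(0,1)$.
\end{assumption}

Let $\theta\m_{\min}$ and $\theta\m_{\max}$ be the extreme entries of $\theta\m$, and define
\[
\bar\lambda=\frac1L\sum_{l=1}^L\lambda\m_{\min},\qquad
S_l=\frac{\theta\m_{\min}}{\theta\m_{\max}}\cdot
\frac{(\lambda\m_{\min})^2\|\theta\m\|^4}{\theta\m_{\max}\|\theta\m\|_1},\qquad
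S=\min_l S_l .
\]

\begin{assumption}[Network-Level Signal Strengths]\label{as:signal}
For a sufficiently large constant $C$, depending only on $b$ and $\eps$,
\begin{equation}\label{eq:signal}
\bar\lambda S\ge CK^8\log n .
\end{equation}
Moreover, $\theta\m_{\min}/\theta\m_{\max}\ge\sqrt{\log(n)/n}$ and
$\theta\m_{\min}\|\theta\m\|_1\ge c'\log n$ for all $l$ and some constant $c'>0$.
\end{assumption}

Inequality \eqref{eq:signal} is a rearrangement of the signal strength condition of
\citet{ala}, whose proofs likewise take $C$ sufficiently large. We will not use the other
two conditions.

\subsection{Misclustering Error Rate and Perfect Clustering}

The misclustering error is
$\ell(\widehat z,z)=\min_\pi\frac1n\#\{i:\widehat z(i)\ne\pi(z(i))\}$, where $\pi$ ranges
over permutations of $[K]$. The theorem we reprove is the following.

\begin{theorem}[{\citealp[Theorem 3.1]{ala}}]\label{thm:main}
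Let Assumptions~\ref{as:reg} and~\ref{as:signal} hold, let $L=O(n^5)$, and put
\[
\mathrm{err}^{(i)}_{\mathrm{ave}}=\frac1L\sum_l
\frac{\|\theta\m\|_3^3}{\theta\m_i\|\theta\m\|^4\lambda\m_{\min}},\qquad
\mathrm{err}^{(i)}_{\max}=\max_l
\frac{\theta\m_{\max}}{\theta\m_i\|\theta\m\|^2(\lambda\m_{\min})^{1/2}} .
\]
For a constant $c>0$ that depends only on the constants in the assumptions,
\begin{equation}\label{eq:main}
\ex\,\ell(\widehat z,z)\le\frac{2K}{n}\sum_{i=1}^n\exp\bigg(-cL\min\bigg\{
\frac{\bar\lambda^2}{K^4\,\mathrm{err}^{(i)}_{\mathrm{ave}}},
\frac{\bar\lambda}{K^2\,\mathrm{err}^{(i)}_{\max}}\bigg\}\bigg)+O(n^{-10}).
\end{equation}
\end{theorem}

We deduce it from a bound on the probability of making any error at all.

\begin{theorem}[Perfect Clustering]\label{thm:perfect}
Under Assumption~\ref{as:reg} there is a constant $c_0=c_0(b,\eps)>0$ such that, for every
$L\ge1$,
\begin{equation}\label{eq:perfect}
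\pr\big(\ell(\widehat z,z)>0\big)\le
\Big(5n^2\exp\big(-c_0\bar\lambda S/K^5\big)\Big)^{L}.
\end{equation}
In particular, this probability is at most $n^{-10L}$ whenever
$\bar\lambda S\ge(15/c_0)K^5\log n$.
\end{theorem}

Thus $K^8$ may be replaced by $K^5$ in \eqref{eq:signal}, and no upper bound on $L$ is
needed. Theorem~\ref{thm:perfect} also contains the perfect clustering result of
\citet[Theorem 3.2]{ala}, without the additional signal condition imposed there.

\begin{remark}[Size of the Exponential Term]
Perfect clustering is a natural target because it is already implicit in \eqref{eq:main}.
Every positive vector satisfies
$\|\theta\|_3^3\le\theta_{\max}\|\theta\|^2\le\theta_{\max}^2\|\theta\|_1$, so
$\mathrm{err}^{(i)}_{\mathrm{ave}}\le\bar\lambda/S$ and $\mathrm{err}^{(i)}_{\max}\le1/S$.
By \eqref{eq:signal}, the first term of \eqref{eq:main} is therefore at most
$2Kn^{-cCK^4L}$, which the remainder absorbs as soon as $cCK^4L\ge11$.
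\end{remark}

\begin{example}[Homogeneous Degree Corrections]
Let $K$ be fixed, let all $\theta\m_i$ be of order $\sqrt{\rho_n}$, and let
$\lambda\m_{\min}=\lambda_{\min}$ for all $l$. Then $\bar\lambda S$ is of order
$n\rho_n\lambda_{\min}^3$, and under \eqref{eq:signal} the bound \eqref{eq:perfect} is at
most $\exp(-cLn\rho_n\lambda_{\min}^3)$ for some $c>0$. This is the rate \citet{ala} obtain
in this regime, without their additive $O(n^{-10})$.
\end{example}

\subsection{Overview of the Proof of Theorem~\ref{thm:main}}

\textbf{Step 1: First Stage Approximation.}
Theorem~\ref{thm:first} gives a Gaussian tail bound for the $\ell_{2,\infty}$ distance
$\xi_l$ from $\yhat\m$ to the matrices $\bZ\bM$ with $\sigma_K(\bM)^2$ at least of order
$\lambda\m_{\min}/K$. The comparison matrix is obtained by projecting $\xhat\m$ onto the
column space of $\bP\m$ and normalizing its rows.

\medskip\noindent
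\textbf{Step 2: Second Stage Recovery.}
Theorem~\ref{thm:second} is deterministic. If $\ycal$ is row-wise close to a matrix that is
constant on communities, then so is $\ucal$, because it is $\ycal$ multiplied on the right
by a matrix. Orthonormality of the columns of $\ucal$ keeps the $K$ clusters apart.

\medskip\noindent
\textbf{Step 3: Aggregation.}
By Step 2, clustering is perfect unless $\sum_l\xi_l^2$ exceeds a constant multiple of
$L\bar\lambda/K^2$. Step 1 and the independence of the layers bound the probability that it
does.

\section{Discussion}\label{s:disc}

We have shown that the misclustering bound for DC-MASE follows from one row-wise estimate
per layer and a deterministic analysis of the joint embedding. The argument does not
reproduce the asymptotic expansions of \citet{ala}, which describe the fluctuations of the
embeddings and are of interest apart from clustering. Nor do we claim \eqref{eq:main} with
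its remainder deleted: the exponent in \eqref{eq:perfect} is set by the weakest vertex and
layer, and it can be smaller than the vertex-specific exponents in \eqref{eq:main}. It would
be interesting to know what happens when \eqref{eq:signal} is substantially weakened, since
cancellation between layers may then be essential.

\appendix

\section{Proof Ingredients and Proof of Theorem~\ref{thm:main}}\label{a:ingredients}

This appendix states one result for each stage of the algorithm and combines them.
Assumption~\ref{as:reg} is in force from here on.

\subsection{First Stage Characterization}

For each layer define
\begin{equation}\label{eq:xi}
\xi_l=\min\bigg\{\|\yhat\m-\bZ\bM\|_{2,\infty}\;:\;\bM\in\mathbb R^{K\times K},\
\sigma_K(\bM)^2\ge\frac{\lambda\m_{\min}}{2b^3K}\bigg\}.
\end{equation}
The constraint set is closed and contains the identity, so the minimum is attained and
$\xi_l\le2$. Since $\xi_l$ is a function of $\bA\m$, the variables $\xi_1,\dots,\xi_L$ are
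independent.

\begin{theorem}[Block Approximation: Stage I]\label{thm:first}
For all $l\in[L]$ and $x>0$,
\[
\pr(\xi_l>x)\le4n^2\exp\Big(-\frac{x^2S_l}{768\,b^5K^3}\Big).
\]
\end{theorem}

\subsection{Second Stage Characterization}

\begin{theorem}[Deterministic Recovery: Stage II]\label{thm:second}
Suppose that $\ycal=\bZ\mcal+\Delta$, where $\sigma:=\sigma_K(\bZ\mcal)>0$ and
\[
n\|\Delta\|_{2,\infty}^2\le\frac{\sigma^2}{144\,b(1+\eps)} .
\]
Then $\ell(\widehat z,z)=0$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:perfect}}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Let $\bM\m$ attain the minimum in \eqref{eq:xi}, and put
$\mcal=[\bM^{(1)},\dots,\bM^{(L)}]$ and $\Delta=\ycal-\bZ\mcal$. Since
$\mcal\mcal\T=\sum_l\bM\m(\bM\m)\T$ and $\sigma_K(\bZ)^2=n_{\min}\ge n/(bK)$,
\[
\sigma_K(\bZ\mcal)^2\ge n_{\min}\sum_l\sigma_K(\bM\m)^2\ge\frac{nL\bar\lambda}{2b^4K^2},
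\qquad\text{while}\qquad \|\Delta\|_{2,\infty}^2\le\sum_l\xi_l^2 .
\]
By Theorem~\ref{thm:second}, an error can occur only if
\[
\sum_l\xi_l^2>t:=\frac{L\bar\lambda}{288\,b^5(1+\eps)K^2}.
\]
Set $\gamma=S/(1536\,b^5K^3)$. Theorem~\ref{thm:first} gives
$\pr(\xi_l^2>y)\le4n^2e^{-2\gamma y}$ for all $y>0$, so
\[
\ex\,e^{\gamma\xi_l^2}=1+\int_0^\infty\gamma e^{\gamma y}\,\pr(\xi_l^2>y)\,dy
\le1+4n^2\le5n^2 .
\]
By independence and Markov's inequality, $\pr(\sum_l\xi_l^2>t)\le(5n^2)^Le^{-\gamma t}$.
This is \eqref{eq:perfect} with $1/c_0=1536\cdot288\,b^{10}(1+\eps)$. The last assertion
follows from $5n^2\cdot n^{-15}\le n^{-10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C\ge15/c_0$ in \eqref{eq:signal}. As $\ell\le1$, Theorem~\ref{thm:perfect} gives
\[
\ex\,\ell(\widehat z,z)\le\pr\big(\ell(\widehat z,z)>0\big)\le n^{-10L}\le n^{-10},
\]
so \eqref{eq:main} holds, whatever the value of $c$.
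\end{proof}

\section{Proof of First Stage Characterization (Theorem~\ref{thm:first})}\label{a:first}

We fix a layer and omit the superscript $(l)$. Let
$\bD=\operatorname{diag}(\|\theta_{\mathcal C(1)}\|,\dots,\|\theta_{\mathcal C(K)}\|)$ and
$\bU=\Theta\bZ\bD^{-1}$. Then $\bU$ has orthonormal columns, $\bP=\bU(\bD\bB\bD)\bU\T$, and
\[
e_i\T\bU=u_i\,e_{z(i)}\T,\qquad\text{where }u_i=\theta_i/\|\theta_{\mathcal C(z(i))}\|>0 .
\]
Put $\lambda=\sigma_K(\bP)$, $w_i=u_i/\max_ju_j\in(0,1]$ and
$d=b^2K\theta_{\max}\|\theta\|_1$. Assumption~\ref{as:reg} gives
\begin{equation}\label{eq:pop}
\lambda\ge\frac{\lambda_{\min}\|\theta\|^2}{bK},\qquad
\|\bP\|\le b^2\|\theta\|^2,\qquad
w_i\ge\frac{\theta_i}{b\,\theta_{\max}},\qquad
\sum_j\bP_{ij}\le bK\theta_i\|\theta\|_1\le d\,w_i .
\end{equation}
The norm of a symmetric nonnegative matrix is at most its largest row sum, so also
$\lambda\le d$.

Because $\xi_l\le2$, we may assume $x\le2$. Set
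\[
\tau=x\lambda/16\le\lambda/8 .
\]
Let $\bE=\bA-\bP$ and $\bJ_i=\bI-e_ie_i\T$. The matrix $\bA\mi=\bP+\bJ_i\bE\bJ_i$ is $\bA$
with the noise in row and column $i$ removed. The orthogonal projection $\Pi_i$ onto its $K$
leading eigenvectors is therefore independent of $e_i\T\bE$. We will show that $\xi_l\le x$
on the event
\[
\mathcal E=\Big\{\|\bE\|\le\tau,\ \text{ and }\
\|e_i\T\bE\,\Pi_i\|\le\tau w_i\|\Pi_i\|_{2,\infty}\ \text{ for all }i\in[n]\Big\}.
\]

\subsection{Preliminary Lemmas}

The matrix Bernstein inequality \citep[Theorem 1.6]{tropp} states that if $\bW_k$ are
finitely many independent mean-zero $p\times q$ matrices with $\|\bW_k\|\le1$, and if
$\|\sum_k\ex\bW_k\bW_k\T\|$ and $\|\sum_k\ex\bW_k\T\bW_k\|$ are at most $v$, then
\begin{equation}\label{eq:bern}
\pr\Big(\Big\|\sum_k\bW_k\Big\|\ge t\Big)\le(p+q)\exp\Big(-\frac{t^2}{2v+2t/3}\Big)
\qquad\text{for all }t\ge0.
\end{equation}
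For $t\le v$ the right side is at most $(p+q)e^{-t^2/(3v)}$.

\begin{lemma}[Concentration]\label{lem:conc}
$\pr(\mathcal E^c)\le4n^2\exp\big(-x^2S_l/(768\,b^5K^3)\big)$.
\end{lemma}

\begin{proof}
The matrix $\bE$ is the sum of the independent terms $\bE_{ii}e_ie_i\T$ and
$\bE_{ij}(e_ie_j\T+e_je_i\T)$, $i<j$, each of norm at most one. Their expected squares sum
to a diagonal matrix with entries $\sum_j\operatorname{Var}(\bA_{ij})\le d$. So
\eqref{eq:bern} applies with $v=d$ and $t=\tau$.

Conditionally on $\Pi_i$, the row vector $e_i\T\bE\,\Pi_i/\|\Pi_i\|_{2,\infty}$ is the sum
over $j$ of the independent mean-zero terms $\bE_{ij}\,e_j\T\Pi_i/\|\Pi_i\|_{2,\infty}$, of
norm at most $|\bE_{ij}|\le1$. By \eqref{eq:pop}, \eqref{eq:bern} applies with $v=dw_i$ and
$t=\tau w_i$.

In both cases $t\le v$, since $\tau\le\lambda\le d$. A union bound gives
\[
\pr(\mathcal E^c)\le\big(2n+n(n+1)\big)\exp\Big(-\frac{\tau^2\min_iw_i}{3d}\Big)
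\le4n^2\exp\Big(-\frac{x^2}{768}\cdot\frac{\lambda^2\min_iw_i}{d}\Big),
\]
and $\lambda^2\min_iw_i/d\ge S_l/(b^5K^3)$ by \eqref{eq:pop}.
\end{proof}

The rest of the argument is deterministic. On $\mathcal E$, Weyl's inequality yields
\begin{equation}\label{eq:weyl}
\sigma_K(\lhat)\ge\tfrac78\lambda\ge7\tau,\qquad \|\lhat\|\le\tfrac98\|\bP\|,\qquad
\|\bA\mi(\bI-\Pi_i)\|=\sigma_{K+1}(\bA\mi)\le\tau .
\end{equation}
Also, $\uhat\lhat=\bA\uhat$ and $(\bI-\bU\bU\T)\bP=0$ imply
\begin{equation}\label{eq:identity}
(\bI-\bU\bU\T)\uhat\lhat=(\bI-\bU\bU\T)\bE\uhat .
\end{equation}

\begin{lemma}[Row-Wise Bound]\label{lem:row}
On $\mathcal E$, we have $\|e_i\T(\bI-\bU\bU\T)\uhat\lhat\|\le5\tau u_i$ for all $i\in[n]$.
\end{lemma}

\begin{proof}
Let $\mu=\max_j\|e_j\T\uhat\|/u_j$. Fix $i$, and write
\[
y=\|e_i\T\bE\uhat\|=\|e_i\T\bE\uhat\uhat\T\|,\qquad
h=\|(\bI-\Pi_i)\uhat\|=\|\uhat\uhat\T-\Pi_i\| .
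\]
We bound each of $y$ and $h$ in terms of the other. Since
$\|\Pi_i\|_{2,\infty}\le\|\uhat\|_{2,\infty}+h\le\mu\max_ju_j+h$, the definition of
$\mathcal E$ gives
\begin{equation}\label{eq:y}
y\le\|e_i\T\bE\,\Pi_i\|+\tau h\le\tau\mu u_i+2\tau h .
\end{equation}
In the other direction, $\bA-\bA\mi=e_ie_i\T\bE+\bJ_i\bE e_ie_i\T$, and $\Pi_i$ commutes
with $\bA\mi$, so
\[
(\bI-\Pi_i)\uhat\lhat=\bA\mi(\bI-\Pi_i)\uhat
+(\bI-\Pi_i)\big(e_ie_i\T\bE\uhat+\bJ_i\bE e_ie_i\T\uhat\big).
\]
Taking norms and using \eqref{eq:weyl} gives $7\tau h\le\tau h+y+\tau\mu u_i$, that is,
$2\tau h\le(y+\tau\mu u_i)/3$. Substituting in \eqref{eq:y} yields $y\le2\tau\mu u_i$. Hence,
by \eqref{eq:identity},
\[
\|e_i\T(\bI-\bU\bU\T)\uhat\lhat\|\le y+u_i\|\bE\|\le(2\mu+1)\tau u_i .
\]
It remains to show $\mu\le2$. By the last display and \eqref{eq:weyl},
\[
\|e_i\T\uhat\|\le\|e_i\T\bU\bU\T\uhat\|+(2\mu+1)\tau u_i\|\lhat^{-1}\|
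\le u_i+\tfrac17(2\mu+1)u_i .
\]
This holds for every $i$, so $\mu\le1+(2\mu+1)/7$, and therefore $\mu\le8/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}}

\begin{proof}
By Lemma~\ref{lem:conc} it suffices to show that $\xi_l\le x$ on $\mathcal E$. Let
$\bG=\bU\T\xhat=(\bU\T\uhat)|\lhat|^{1/2}$, so that $\bU\bG$ is the projection of $\xhat$
onto the column space of $\bP$. From \eqref{eq:weyl} and \eqref{eq:identity} we have
$\|(\bI-\bU\bU\T)\uhat\|\le1/7$, whence $\sigma_K(\bU\T\uhat)\ge6/7$. Thus
\[
\sigma_K(\bG)\ge\tfrac67\sqrt{\tfrac78\lambda}\ge\tfrac34\sqrt\lambda,\qquad
\|\bG\|^2\le\tfrac98\|\bP\| .
\]
Each row of the square matrix $\bG$ has length between $\sigma_K(\bG)$ and $\|\bG\|$. Let
$\bM$ be $\bG$ with its rows scaled to unit length. By \eqref{eq:pop},
\[
\sigma_K(\bM)^2\ge\frac{\sigma_K(\bG)^2}{\|\bG\|^2}\ge\frac{\lambda}{2\|\bP\|}
\ge\frac{\lambda_{\min}}{2b^3K},
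\]
so $\bM$ is admissible in \eqref{eq:xi}.

Fix $i$, and compare the rows $f=e_i\T\xhat$ and $g=e_i\T\bU\bG=u_i\,e_{z(i)}\T\bG$. Note
that $g/\|g\|=e_i\T\bZ\bM$. By Lemma~\ref{lem:row} and \eqref{eq:weyl},
\[
\|f-g\|=\big\|e_i\T(\bI-\bU\bU\T)\uhat\lhat\cdot\lhat^{-1}|\lhat|^{1/2}\big\|
\le\frac{5\tau u_i}{\sqrt{7\lambda/8}}
<\frac{6\tau u_i}{\sqrt\lambda}=\frac x2\cdot\frac34\sqrt\lambda\,u_i\le\frac x2\|g\| .
\]
As $x\le2$, it follows that $f\ne0$, and
\[
\|e_i\T(\yhat-\bZ\bM)\|=\bigg\|\frac{f}{\|f\|}-\frac{g}{\|g\|}\bigg\|
\le\frac{\big|\|g\|-\|f\|\big|+\|f-g\|}{\|g\|}\le\frac{2\|f-g\|}{\|g\|}\le x .
\]
Hence $\xi_l\le x$.
\end{proof}

\section{Proof of Second Stage Characterization (Theorem~\ref{thm:second})}\label{a:second}

\begin{proof}
Put $\eta=1/\big(6\sqrt{b(1+\eps)}\big)\le1/6$ and $\rho=1/(6\sqrt{n_{\max}})$. The
hypothesis reads $\sqrt n\|\Delta\|_{2,\infty}\le\eta\sigma/2$.

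\medskip\noindent\textbf{Step 1: Separated Clusters.}
Since $\|\Delta\|\le\sigma/2$, Weyl's inequality gives $\sigma_K(\ycal)\ge\sigma/2$. Let
$\widehat\Sigma$ and $\vcal$ hold the singular values and right singular vectors of $\ycal$
that correspond to $\ucal$. Then
\[
\ucal=\ycal\vcal\widehat\Sigma^{-1}=\bZ\bN+\bR,\qquad
\bN=\mcal\vcal\widehat\Sigma^{-1}\in\mathbb R^{K\times K},\qquad
\bR=\Delta\vcal\widehat\Sigma^{-1},
\]
where $\|\bR\|_{2,\infty}\le\eta/\sqrt n\le\rho$ and hence $\|\bR\|_F\le\eta$. Writing
$\nu_r=e_r\T\bN$, we see that row $i$ of $\ucal$ is within $\rho$ of $\nu_{z(i)}$. Because
$\ucal$ has orthonormal columns and $\|\bZ\|=\sqrt{n_{\max}}$,
\[
\sqrt{n_{\max}}\,\sigma_K(\bN)\ge\sigma_K(\bZ\bN)\ge1-\eta\ge\tfrac56 .
\]
Consequently $\|\nu_r-\nu_s\|\ge\sqrt2\,\sigma_K(\bN)\ge5\sqrt2\,\rho>6\rho$ whenever
$r\ne s$.

\medskip\noindent\textbf{Step 2: The Computed Centers.}
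The centers $\nu_1,\dots,\nu_K$ have $K$-means cost at most $\|\bR\|_F^2$, so the computed
centers have cost at most $(1+\eps)\eta^2=1/(36b)\le n_{\min}\rho^2$. Each community
$\mathcal C(r)$ therefore contains a vertex whose row is within $\rho$ of some computed
center. Call that center $\widehat\nu_r$, so that $\|\widehat\nu_r-\nu_r\|\le2\rho$. By
Step 1 the points $\widehat\nu_1,\dots,\widehat\nu_K$ are distinct, so they are all of the
computed centers. The row of any vertex in $\mathcal C(r)$ is within $3\rho$ of
$\widehat\nu_r$, and is farther than $6\rho-\rho-2\rho=3\rho$ from $\widehat\nu_s$ for every
$s\ne r$. Labeling each row by its nearest center thus recovers the communities exactly.
\end{proof}

\end{document}
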